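# A Sharp Logarithmic Gain Exponent for Local Converse ISSf Theorems of Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Hong, Xie and Krstic related input-to-state safety (ISSf) to barrier functions and inverse optimality, assuming in addition that the system is input-to-state stable (ISS) with respect to the safe set. We study when this assumption can be removed. Consider a smooth disturbance-affine system and a compact safe set with smooth boundary. Suppose that, along every complete trajectory lying in the boundary, the disturbance can act transversally at some time. We prove that an ISSf gain of order $s\log(1/s)$ as $s\to0$ forces local exponential ISS with a linear gain. It also yields a smooth local ISSf barrier function with nonzero gradient on the boundary. The exponent of the logarithm is optimal. For every $p>1$, we construct a smooth plant in $\mathbb R^7$ and a feedback that makes the unit ball ISSf, with gain $O(s\log^p(1/s))$ and gain margin $(0,\infty)$. Yet the plant has no local control barrier function, and the Hamilton–Jacobi–Isaacs equation of inverse optimal safety has no admissible local solution. A second system, with the same order of gain, is ISS, but each of its barrier functions has a critical point on the boundary.

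## I. Introduction

### A. Safety and Converse Barrier Theorems

A zeroing barrier function (ZBF) for a set $\mathcal S=\{h\ge0\}$ satisfies $\dot h\ge-\alpha(h)$ on a neighborhood of $\mathcal S$ [2], [3]. Inside $\mathcal S$, this inequality certifies invariance. Outside $\mathcal S$, it certifies attraction, and this second part is what makes the certificate robust to disturbances.

Converse theorems that assume only invariance recover the inequality on $\mathcal S$ itself [2], [4]. Converse theorems for robust safety [5]–[7] produce a barrier that separates the initial states from the unsafe states, but its zero level set is not prescribed. Neither kind gives the inequality just outside a given safe set.

### B. Input-to-State Safety and Inverse Optimality

Input-to-state safety (ISSf) bounds the safety violation by a function $\rho$ of the disturbance amplitude, called the ISSf gain [1], [8]. An ISSf barrier function (ISSf-BF) is sufficient for this property. Krstic [9] showed how such functions generate inverse optimal safety filters, and a recent small-gain theory appears in [10]. The definition in [9] includes a decay estimate outside $\mathcal S$. We use the definition in [1], which only concerns solutions that start in $\mathcal S$.

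Lyu, Hong, Xie and Krstic [1] addressed necessity. Their Theorem 1 states that, for compact $\mathcal S$, ISSf together with input-to-state stability (ISS) with respect to $\mathcal S$ is equivalent to the existence of an ISSf-BF. Their Theorem 2 relates the same two properties, achieved by feedback, to inverse optimality and a Hamilton–Jacobi–Isaacs (HJI) equation. The summary of contributions and Lemma 5 in [1] mention ISSf alone, but the proof of that lemma uses ISS. The resulting barrier function has zero gradient on all of $\partial\mathcal S$.

### C. Robustness and Attraction

For additive disturbances, ISSf is a quantitative form of total stability. Classically, asymptotic stability implies total stability, and the converse fails [11], [12]. The usual smooth counterexamples have a gain worse than every power of $s$ (see Example 1). They therefore say nothing about systems with a good ISSf gain.

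In the related theory of shadowing, good quantitative robustness does force hyperbolicity. Lipschitz shadowing implies structural stability [13], and for $C^2$ diffeomorphisms so does Hölder shadowing with exponent above $1/2$ [14]. We will see that no Hölder exponent below one plays this role for ISSf.

### D. Our Problem and Motivation

The results of [1] raise two questions.

- Can the ISS hypothesis be dropped when the ISSf gain is small, and how small must the gain be?
- Can the converse barrier function have a nonzero gradient on $\partial\mathcal S$? Where the gradient vanishes, the barrier inequality places no constraint on the control.

On the scale of gains $s\log^p(1/s)$, we show that both questions have the critical exponent $p=1$.

### E. Contributions

The following results concern smooth systems and compact safe sets with smooth boundary.

- Under a transversality condition on the disturbance (Assumption 1), an ISSf gain $O(s\log(1/s))$ is equivalent to the existence of a smooth local ISSf-BF with nonzero boundary gradient and piecewise linear comparison functions. It is also equivalent to local exponential ISS with linear gain (see Theorem 1). Unlike [1], we assume no attraction. For smooth feedback, local solvability of the HJI equation follows (see Corollary 1).
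- For every $p>1$, there is a plant in $\mathbb R^7$ that a smooth feedback renders ISSf with gain $O(s\log^p(1/s))$, for every positive control gain. No locally bounded control makes its safe set attractive, and its HJI equation is not locally solvable (see Theorem 2).
- For every $p>1$, there is an ISS system in $\mathbb R^7$ with ISSf gain $O(s\log^p(1/s))$ whose barrier functions all have a critical point on the boundary (see Theorem 3). So the converse theorem of [1] cannot be upgraded to give a nonvanishing boundary gradient, even for such gains.

The proofs borrow from dynamical systems. We use triangularization on a frame bundle [17], and the averaging argument behind normal hyperbolicity and permanence criteria [15], [16]. The counterexamples use the slow equidistribution of horocycle flows [19]–[21]. They also use the fact that contraction followed by expansion obstructs small solutions of a forced linear equation, as in [14, Lemma 4.3].

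### F. Notation and Terminology

Smooth means $C^\infty$. Gradients are row vectors, $L_fh=\nabla h\,f$, $|x|_{\mathcal S}$ is the distance from $x$ to $\mathcal S$, and $\|\cdot\|$ is the essential supremum norm. The classes $K_\infty$ and $KL$ are standard. The class $EK$ consists of the continuous, strictly increasing functions on $\mathbb R$ that vanish at zero. We write $r_+=\max\{r,0\}$. Unnumbered constants $c,C>0$ may change from line to line. For $p\ge1$, let
$$\rho_p(s)=s\log^p(e^p+1/s),\qquad \rho_p(0)=0.$$
This is a $K_\infty$-function, asymptotic to $s\log^p(1/s)$ as $s\to0$.

## II. Preliminaries

### A. Input-to-State Safety and Barrier Functions

We study the system
$$\dot x=f(x)+g_1(x)w,\qquad x\in\mathbb R^n,\tag{1}$$
with $f$ and $g_1$ smooth. The safe set $\mathcal S=\{r\le0\}$ is nonempty and compact, where $r$ is smooth and $\nabla r\neq0$ on $\{r=0\}=\partial\mathcal S$.

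**Definition 1 (Input-to-State Safety [1]).** Let
$$\rho^*(s)=\sup\{|x(t,x_0,w)|_{\mathcal S}:\ x_0\in\mathcal S,\ \|w\|\le s,\ t\ge0\},$$
with $t$ restricted to the interval of existence. System (1) is ISSf on $\mathcal S$ with gain $\rho\in K_\infty$ if $\rho^*\le\rho$.

**Definition 2 (Input-to-State Stability [22]).** System (1) is ISS with respect to $\mathcal S$ if all solutions satisfy $|x(t)|_{\mathcal S}\le\beta(|x(0)|_{\mathcal S},t)+\rho(\|w\|)$ for some $\beta\in KL$ and $\rho\in K_\infty$.

**Definition 3 (Local Barrier Functions).** A *candidate* is a $C^1$ function $h$ on an open set $\mathcal D\supset\mathcal S$ that is positive in the interior of $\mathcal S$, zero on $\partial\mathcal S$, and negative elsewhere. It is a *local ISSf-BF* if
$$L_fh+L_{g_1}h\,w\ge-\alpha(h)-\rho(|w|),\qquad\forall x\in\mathcal D,\ \forall w,\tag{2}$$
for some $\alpha\in EK$ and $\rho\in K_\infty$. It is a *local ZBF* if (2) holds for $w=0$. It is *regular* if $\nabla h\ne0$ everywhere on $\partial\mathcal S$.

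Each of the three ISSf-BF conditions in [1] implies the ZBF condition. Our negative results therefore apply to all three.

**Example 1.** Let $\mathcal S=[-1,1]$, and suppose that $r=|x|-1$ obeys $\dot r=-e^{-1/r}\sin^2(1/r)+w$ for small $r>0$. Then $\rho^*(s)\to0$ as $s\to0$, although equilibria accumulate at $\mathcal S$ from outside. However, the input $w\equiv s$ shows that $\rho^*(s)\ge1/\log(1/s)$ for small $s$.

### B. Inverse Optimal ISSf Gain Assignment

Now consider the smooth plant
$$\dot x=f(x)+g_1(x)w+g_2(x)u\tag{3}$$
with a continuous nominal control $u_0(x)$. A candidate $h$ is a *local control barrier function* (CBF) if $\sup_u\{L_fh+L_{g_2}h\,u\}\ge-\alpha(h)$ on $\mathcal D$ for some $\alpha\in EK$.

The inverse optimal filters $u=u_0+2R^{-1}(L_{g_2}h)^{\rm T}$ of [1], [9] come from the HJI equation
$$L_{f+g_2u_0}h-\frac\lambda2\,\ell\gamma(2|L_{g_1}h|)+L_{g_2}h\,R^{-1}(L_{g_2}h)^{\rm T}+\frac l4=0.\tag{4}$$
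Here $\lambda>0$, $R(x)=R(x)^{\rm T}>0$, both $\gamma$ and $\gamma'$ are of class $K_\infty$, and $\ell\gamma(s)=\int_0^s(\gamma')^{-1}$.

**Definition 4 (Local Solvability).** Equation (4) is *locally solvable* if it holds on $\mathcal D$ for some candidate $h$, some $\lambda,R,\gamma$ as above, and some continuous $l$ satisfying $l\le4\alpha(h)$ with $\alpha\in EK$.

The bound on $l$ is the one in [9, Theorem 4]. We require neither continuity of $R$ nor positivity of $l$ inside $\mathcal S$. Our negative result uses only that $l<0$ outside $\mathcal S$, so it also covers the weights allowed in [1, Definition 7].

## III. Converse ISSf Barrier Function Theorem without ISS

### A. Converse Theorem

Let $\Lambda$ be the union of all complete trajectories of $\dot x=f(x)$ that lie in $\partial\mathcal S$. This set is compact and invariant, and it may be empty.

**Assumption 1.** The function $L_{g_1}r$ does not vanish identically on any trajectory in $\Lambda$.

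Assumption 1 always holds when $g_1=I$. It also allows the disturbance to be tangent to the boundary at many points.

**Theorem 1.** Let (1) and $\mathcal S$ be as in Section II-A, and let Assumption 1 hold. Then the following are equivalent.

(i) $\rho^*(s)=O(s\log(1/s))$ as $s\to0$.

(ii) There is a smooth regular local ISSf-BF for which, in (2), $\rho$ is linear and $\alpha$ is linear on each half-line.

(iii) There are $c,C>0$ such that, whenever $|x(0)|_{\mathcal S}$ and $\|w\|$ are sufficiently small,
$$|x(t)|_{\mathcal S}\le Ce^{-ct}|x(0)|_{\mathcal S}+C\|w\|,\qquad\forall t\ge0.$$

The proof rests on two lemmas about the growth rate normal to the boundary. Suppose that $\mathcal S$ is forward invariant for $w=0$, so that $L_fr\le0$ on $\partial\mathcal S$. Let $\pi$ be the nearest-point projection onto $\partial\mathcal S$, and put $q=-(L_fr)\circ\pi$. The smooth function $L_fr+q$ vanishes on $\partial\mathcal S$, so it is divisible by $r$. Hence there is a smooth $a:\mathbb R^n\to\mathbb R$ with
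$$L_fr=ar-q,\qquad q\ge0,\qquad\text{near }\partial\mathcal S.\tag{5}$$
On $\Lambda$, the function $q$ attains its minimum value zero, so $\nabla q=0$ there. Thus
$$\nabla(L_fr)=a\nabla r\qquad\text{on }\Lambda.\tag{6}$$
An *invariant measure* will mean a Borel probability measure on $\Lambda$ preserved by the flow of $f$.

**Lemma 1.** Let $\mathcal S$ be forward invariant for $w=0$, and let Assumption 1 hold. If $\int a\,d\mu\ge0$ for some invariant measure $\mu$, then
$$\limsup_{s\to0}\frac{\rho^*(s)}{s\log(1/s)}=\infty.$$

**Lemma 2.** Let $\mathcal S$ be forward invariant for $w=0$. If $\int a\,d\mu<0$ for every invariant measure $\mu$, then statement (ii) of Theorem 1 holds.

These lemmas are proved in Appendices I and II.

**Proof of Theorem 1.** (i)⇒(ii). Since $\rho^*$ is nondecreasing, (i) gives $\rho^*(0)=0$. Thus $\mathcal S$ is forward invariant for $w=0$. By Lemma 1, every invariant measure has $\int a\,d\mu<0$, and Lemma 2 applies.

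(ii)⇒(iii). By regularity, $V=(-h)_+$ lies between two positive multiples of $|x|_{\mathcal S}$ near $\mathcal S$. By (2), $\dot V\le-cV+C|w|$ almost everywhere while the solution is near $\mathcal S$. Integration gives (iii), and also shows that solutions with small data never leave that neighborhood.

(iii)⇒(i). Taking $x(0)\in\mathcal S$ gives $\rho^*(s)\le Cs$ for small $s$. □

**Remark 1.** Theorem 1 exhibits a gap in the possible ISSf gains. Under Assumption 1, a gain of order $s\log(1/s)$ automatically improves to a linear one.

**Example 2.** The hypotheses of Theorem 1 and the locality of its conclusion cannot simply be omitted.

- The system with $f=0$ and $g_1=0$ has $\rho^*=0$ and no local ZBF. It violates Assumption 1.
- Let $\mathcal S=[-1,1]$, $g_1=1$, $f=0$ on $\mathcal S$, and $f=-\operatorname{sgn}(x)\,r\sin^2(\log r)$ for $r=|x|-1>0$. This system is Lipschitz but not smooth. The levels $r=e^{(j+1/2)\pi}$, $j\in\mathbb Z$, give $\rho^*(s)\le e^\pi s$. The equilibria at $r=e^{j\pi}$ exclude a local ZBF.
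- Modify the last $f$ on a bounded interval so that it is smooth and equals $-x$ near $\mathcal S$. The gain remains linearly bounded, while the distant equilibria exclude ISS.

### B. Local Solvability of the HJI Equation

**Corollary 1.** Suppose that, under a smooth feedback $u=k(x)$, plant (3) satisfies Assumption 1 and $\rho^*(s)=O(s\log(1/s))$. Then (4) is locally solvable, with a quadratic $\gamma$, for every continuous $u_0$.

**Proof.** Take $h$ and $\alpha$ from Theorem 1(ii), and shrink $\mathcal D$ so that $L_{g_1}h$ is bounded. Let $c$ be the slope of $\alpha$ on the negative half-line. The candidate $H=h|h|$ satisfies
$$L_{f+g_2k}H\ge-2\alpha(H),\qquad|L_{g_1}H|^2\le C|H|.$$
Choose $\lambda=2$ and $\gamma(s)=Cs^2/c$. Then $\ell\gamma(2|L_{g_1}H|)\le c|H|$. Let $R=I$ where $L_{g_2}H=0$, and let $R^{-1}=(1+|k-u_0|/|L_{g_2}H|)I$ elsewhere. Then
$$L_{g_2}H\,R^{-1}(L_{g_2}H)^{\rm T}=|L_{g_2}H|^2+|k-u_0||L_{g_2}H|\ge L_{g_2}H\,(k-u_0).$$
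Define $l$ by (4), with $H$ in place of $h$. It is continuous, and $l/4\le2\alpha(H)+c|H|$. The right-hand side is an $EK$-function of $H$. □

## IV. ISSf Controllers without Inverse Optimality

The next theorem shows that Theorem 1 and Corollary 1 fail for every larger power of the logarithm.

**Theorem 2.** Let $p>1$, and let $\mathcal S$ be the closed unit ball of $\mathbb R^7$. There are a smooth single-input plant
$$\dot x=f(x)+w+g_2(x)u\tag{7}$$
and a smooth feedback $k$ with the following properties.

(i) For every $\sigma\in(0,\infty)$, the closed loop with $u=\sigma k(x)$ is ISSf on $\mathcal S$ with gain $C_\sigma\rho_p$, for some constant $C_\sigma$.

(ii) Every neighborhood of $\mathcal S$ contains a nonempty compact set, disjoint from $\mathcal S$, that is invariant for $w=0$ under every locally bounded measurable control.

(iii) The plant has no local CBF, and (4) is not locally solvable for any $u_0$.

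The plant contains a variable $y$ driven by a signal $m$, and the control has authority whenever $y\neq0$. At certain distances from $\mathcal S$, the signal $m$ can vanish, and these distances carry the invariant sets in (ii). At intermediate distances $r$, the signal has size at least of order $r$. It then drives $y$ to order one within time $O(\log^p(1/r))$, so the control acts before a small disturbance can carry the state across.

### A. An Amplifier with Polylogarithmic Response Time

The equation $\dot y=y+m$ is not a suitable amplifier, because it has the small solution $y=-m$ for constant $m$. We need a coefficient that first contracts and then expands, at every time scale and from every initial state. The following lemma, proved in Appendix III, supplies one.

**Lemma 3.** For every $\nu>1$, there are a closed Riemannian three-manifold $M$, a smooth vector field $U$ on $M$ with flow $\varphi_t$, a smooth function $b:M\to[-1,1]$, and a constant $C$ such that:

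(i) $M\times\mathbb R^3$ is diffeomorphic to an open subset of the sphere $\mathbb S^6$.

(ii) $|D\varphi_t|\le C(1+t^2)$.

(iii) For every $\xi\in M$ and $L\ge1$, there are times $0\le t_1<t_2<t_3\le CL^\nu$ with
$$\int_{t_1}^{t_2}b(\varphi_t\xi)\,dt\le-L,\qquad\int_{t_2}^{t_3}b(\varphi_t\xi)\,dt\ge L.$$

From now on, $r=|x|-1$. By Lemma 3(i), an open cone in $\mathbb R^7$ has coordinates
$$(r,\xi,y,\eta)\in(-1,\infty)\times M\times\mathbb C\times\mathbb R,$$
where $\xi,y,\eta$ are constant along rays. Define the compact sets
$$\mathcal B=\{-\tfrac14\le r\le1,\ |y|\le1,\ |\eta|\le1\},\qquad\mathcal Z=\{0\le r\le\tfrac12,\ y=0,\ |\eta|\le\tfrac12\}.$$
Choose smooth functions $\chi,P:\mathbb R^7\to[0,1]$ such that:

- $\chi=1$ on $\mathcal B$, and $\chi$ has compact support in the part of the cone where $-\frac12<r<2$;
- $P$ vanishes exactly on $\mathcal Z$, and $P=1$ outside $\mathcal B$.

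For $|x|\ge1/2$, let
$$g_2(x)=P(x)\frac{x}{|x|},\qquad k(x)=-r,\tag{8}$$
and extend both smoothly to $\mathbb R^7$. The drift $f$ is zero outside the cone. Inside the cone it is given by
$$\dot r=\chi f_r,\qquad\dot\xi=\chi U(\xi),\qquad\dot y=\chi\,(b(\xi)y+m),\qquad\dot\eta=\chi f_\eta.\tag{9}$$
Here $f_r,f_\eta$ are real and $m$ is complex. All three are smooth functions of $(r,\eta)$, to be specified. The control changes only $\dot r$, by $Pu$. The disturbance changes $\dot r$ by at most $|w|$, and on $\mathcal B$ it changes the other velocities by at most $C|w|$.

**Lemma 4.** Fix $\sigma>0$, and consider (7)–(9) with $u=\sigma k(x)$. There are $C_1\ge1$ and $c_1,E_0\in(0,1/8)$ such that the following holds whenever $0<E\le E_0$, $\|w\|\le c_1E$, and $J$ is a time interval of length
$$T(E)=C_1\log^\nu(1/E).$$

(i) For no constant $\vartheta\in\mathbb R$ can a solution satisfy both $x\in\mathcal B$ and $\operatorname{Re}(e^{i\vartheta}m)\ge E$ throughout $J$.

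(ii) If a solution is outside $\mathcal B$ at some time in $J$, then $\int_JP(x(t))\,dt\ge c_1$.

**Proof.** (i) Suppose that such a solution exists on $J=[0,T]$, where $T=T(E)$. By Lemma 3(ii), the curve $\tau\mapsto\varphi_{t-\tau}(\xi(\tau))$, $0\le\tau\le t\le T$, has speed at most $CT^2E$. Hence $\xi(t)$ is within $CT^3E$ of $\varphi_t(\xi(0))$. Over any subinterval of $J$, the integrals of $b$ along these two curves differ by at most $CT^4E$. This is less than one if $E_0$ is small.

Apply Lemma 3(iii) with $L=2\log(1/E)+1$. For a suitable $C_1$, independent of $E$, we obtain $t_1<t_2<t_3$ in $J$ with
$$\exp\int_{t_1}^{t_2}b(\xi(t))\,dt\le E^2,\qquad\exp\int_{t_2}^{t_3}b(\xi(t))\,dt\ge E^{-2}.\tag{10}$$
Let $Y=\operatorname{Re}(e^{i\vartheta}y)$. Then $|Y|\le1$, and for small $c_1$,
$$\dot Y\ge b(\xi)Y+E/2.$$
The first inequality in (10) gives $Y(t_2)\ge-E^2$. Since $|b|\le1$, the second gives $t_3-t_2\ge1$ and
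$$Y(t_3)\ge\exp\Big(\int_{t_2}^{t_3}b\,dt\Big)\Big(-E^2+\frac E2\int_0^1e^{-t}dt\Big)\ge\frac1{8E}>1.$$
This contradicts $|Y|\le1$.

(ii) The function $P$ is constant outside the compact set $\mathcal B$, and $\|w\|\le1$. So $t\mapsto P(x(t))$ has a Lipschitz constant $C\ge1$ that does not depend on the solution. It equals one somewhere in $J$, and $T(E)\ge1$. Hence it is at least $1/2$ on a subinterval of length $1/(2C)$, and it suffices to take $c_1\le1/(4C)$. □

### B. The Counterexample

**Proof of Theorem 2.** Use (8) and (9) with $\nu=p$ and
$$f_r=f_\eta=0,\qquad m=r-\Omega(\eta),\qquad\Omega(\eta)=e^{-(1+i)/\eta^2},\quad\Omega(0)=0.$$
The function $\Omega$ is smooth. Its values lie on the closed spiral
$$\Sigma=\{e^{-(1+i)\tau}:\tau\in\mathbb R\}\cup\{0\}.$$
This spiral is invariant under multiplication by $e^{-2\pi}$ and does not contain $e^{-\pi}$. Therefore there is $d_0\in(0,1]$ such that
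$$\operatorname{dist}(\bar r_j,\Sigma)=d_0\bar r_j,\qquad\bar r_j=e^{-(2j+1)\pi},\quad j\ge1.\tag{11}$$

*Step 1: Levels that small disturbances cannot reach.* Fix $\sigma>0$ and a large $j$. Put $\bar r=\bar r_j$, $E=d_0\bar r/2$ and $T=T(E)$. Assume that
$$\|w\|\le s\le\varepsilon\bar r/T,\tag{12}$$
where $\varepsilon\in(0,1/2)$ is a small constant independent of $j$. In particular, we require $\varepsilon\le c_1d_0/2$, so that Lemma 4 applies.

Suppose that a solution starting in $\mathcal S$ first reaches $r=\bar r$ at time $t^*$. Whenever $r\ge0$,
$$\dot r\le-\sigma Pr+s\le s.\tag{13}$$
Hence $t^*\ge T$, and $(1-\varepsilon)\bar r\le r\le\bar r$ on $J=[t^*-T,t^*]$.

Suppose that the solution stays in $\mathcal B$ during $J$. Then $\eta$ varies by at most $CsT\le C\varepsilon\bar r$. For small $\varepsilon$, it follows that $|m(t)-m(t^*)|\le C\varepsilon\bar r\le E$ on $J$. By (11), $|m(t^*)|\ge2E$. Thus $\operatorname{Re}(e^{i\vartheta}m)\ge E$ on $J$ with $\vartheta=-\arg m(t^*)$, contrary to Lemma 4(i).

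The solution is therefore outside $\mathcal B$ at some time in $J$. By Lemma 4(ii) and (13),
$$0\le r(t^*)-r(t^*-T)\le-\sigma c_1\bar r/2+\varepsilon\bar r.$$
This is impossible if $\varepsilon<\sigma c_1/2$. Hence (12) implies $\rho^*(s)\le\bar r_j$.

*Step 2: The ISSf gain.* By Step 1, there is $\varepsilon'\in(0,1)$ such that $\rho^*(s)\le\bar r_j$ whenever $j$ is large and $s\log^p(1/\bar r_j)\le\varepsilon'\bar r_j$. Given a small $s$, choose $j$ with
$$s\log^p(1/s)\le\varepsilon'\bar r_j<e^{2\pi}s\log^p(1/s).$$
Then $\bar r_j\ge s$, so the condition holds, and $\rho^*(s)=O(s\log^p(1/s))$. For arbitrary $s$, we have $\dot r\le-\sigma r+s$ when $r>1$, so $\rho^*(s)\le\max\{1,s/\sigma\}$. These two bounds prove (i).

*Step 3: Invariant sets outside $\mathcal S$.* For $j\ge1$, let
$$\mathcal M_j=\{r=e^{-2\pi j},\ y=0,\ \eta=(2\pi j)^{-1/2}\}\subset\mathcal Z.$$
On this copy of $M$ we have $m=0$, so $f$ is tangent to it. Also $g_2=0$ there. By uniqueness of solutions, $\mathcal M_j$ is invariant for $w=0$ under every locally bounded control. All its points are at distance $e^{-2\pi j}$ from $\mathcal S$, which proves (ii).

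*Step 4: Nonexistence of certificates.* Let $h$ be any candidate, and choose $j$ with $\mathcal M_j\subset\mathcal D$. At a point where $h|_{\mathcal M_j}$ is maximal,
$$h<0,\qquad L_fh=0,\qquad L_{g_2}h=0.$$
At this point, the CBF inequality would read $0\ge-\alpha(h)>0$. Equation (4) would give $l=2\lambda\,\ell\gamma(2|L_{g_1}h|)\ge0$, whereas $l$ must be negative outside $\mathcal S$. This proves (iii). □

**Remark 2.** We have $\rho_p(s)=o(s^\theta)$ as $s\to0$ for every $\theta<1$. So no Hölder bound with exponent below one can replace the ISS hypothesis in [1, Theorems 1 and 2], even together with the gain margin $(0,\infty)$.

## V. ISS Systems without Regular Barrier Functions

We now restore the ISS hypothesis and turn to the second question of Section I-D.

**Theorem 3.** Let $p>1$, and let $\mathcal S$ be the closed unit ball of $\mathbb R^7$. There is a smooth system $\dot x=F(x)+w$ such that:

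(i) It is ISSf on $\mathcal S$ with gain $C\rho_p$, and it is ISS with respect to $\mathcal S$.

(ii) No local ZBF satisfies $c|x|_{\mathcal S}^\theta\le-h(x)\le C|x|_{\mathcal S}^\theta$ just outside $\mathcal S$, for any $c,C,\theta>0$. In particular, every local ZBF has a critical point on $\partial\mathcal S$.

**Proof.** Choose $\nu>1$ and $\delta\in(0,1)$ with $\nu(1+\delta)^2\le p$. Let $F=f+g_2k$, using (8) and (9) with
$$f_r=\delta\eta^2r,\qquad f_\eta=-\eta^3,\qquad m=r.$$
For $r\ge0$ and $\|w\|\le s$,
$$\dot r\le(\delta\chi\eta^2-P)r+s,\tag{14}$$
with equality when $s=0$.

*Step 1: The amplification of $r$ is slow.* Let $\tilde\eta$ be a smooth function on $\mathbb R^7\setminus\{0\}$ that is constant along rays and equals $\eta$ near the support of $\chi$. For $r\ge0$, we have $\dot{\tilde\eta}=-\chi\eta^3+O(s)$. Given $\tau\ge2$, put $W=-\frac12\log(\tilde\eta^2+1/\tau)$. Then
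$$\dot W\ge\frac{\chi\eta^4}{\eta^2+1/\tau}-Cs\sqrt\tau\ge\chi\eta^2-\frac1\tau-Cs\sqrt\tau.$$
The range of $W$ has length at most $\frac12\log\tau+C$. Suppose that $s\tau^{3/2}\le1$, and that $r\ge0$ on an interval $[t_0,t]$ of length at most $\tau$. Then $\int_{t_0}^t\chi\eta^2\le\log\tau+C$. By (14), there is a constant $C_2\ge1$ such that
$$r(t)\le C_2\tau^\delta\Big(e^{-\int_{t_0}^tP}\,r(t_0)+s\tau\Big).\tag{15}$$

*Step 2: Contraction over a longer window.* For small $E>0$, set
$$N=\lceil T(E)^\delta\rceil,\qquad\tau=NT(E),\qquad\Theta=C_2\tau^\delta,$$
and assume that $s\tau\le c_1E$. If $E$ is small enough, then $\tau\ge2$, $s\tau^{3/2}\le1$ and $\Theta e^{-c_1N}\le1/2$. For $t\ge\tau$, there are two cases.

Case I: $r\le E$ at some time in $[t-\tau,t]$. Either $r(t)\le E$, or (15) applies from the last such time. In both events, $r_+(t)\le2\Theta E$.

Case II: $r>E$ throughout $[t-\tau,t]$. Since $m=r$, Lemma 4(i) shows that the solution is outside $\mathcal B$ at some time in each of the $N$ subintervals of length $T(E)$. By Lemma 4(ii), $\int_{t-\tau}^tP\ge c_1N$. Now (15) gives $r(t)\le\frac12r(t-\tau)+\Theta E$.

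In both cases, $r_+(t)\le\frac12r_+(t-\tau)+2\Theta E$. For $t\le\tau$, (15) gives $r_+(t)\le\Theta(r_+(0)+E)$. By induction,
$$r_+(t)\le\Theta\big(2^{-\lfloor t/\tau\rfloor}r_+(0)+4E\big),\qquad\forall t\ge0.\tag{16}$$

*Step 3: ISSf and ISS.* For small $s>0$, take $E=C_3s\log^{\nu(1+\delta)}(1/s)$ with $C_3\ge1$. Then $E\ge s$, so
$$\tau\le2T(E)^{1+\delta}\le2C_1^{1+\delta}\log^{\nu(1+\delta)}(1/s).$$
Thus $s\tau\le c_1E$ if $C_3$ is a large enough constant. Moreover, $\Theta E=O(s\log^p(1/s))$. For arbitrary $s$, we have $\dot r\le-r+s$ when $r\ge2$.

Together with (16), these facts give $\rho^*\le C\rho_p$. They also give, for every solution,
$$\limsup_{t\to\infty}|x(t)|_{\mathcal S}\le C\rho_p(\|w\|).\tag{17}$$
For $w=0$, (16) holds for all small $E$, and $\Theta E\to0$ as $E\to0$. Choosing first $E$ and then $r_+(0)$ small shows that $\mathcal S$ is Lyapunov stable. For a compact set that is invariant under zero input, zero-input Lyapunov stability and an asymptotic gain estimate such as (17) imply ISS [22]. This proves (i).

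*Step 4: No barrier is comparable to a power of the distance.* Suppose that a local ZBF satisfies the bounds in (ii). Outside $\mathcal S$, the function $-h$ decreases along undisturbed solutions. Hence there is a constant $C$ such that $r(t)\le Cr(0)$ for all undisturbed solutions that stay just outside $\mathcal S$ on $[0,t]$.

Start from $(r,\xi,y,\eta)=(\varepsilon,\xi_0,0,1/2)$. For $\varepsilon=0$, the solution has $r=0$, $y=0$, $P=0$ and $\eta^2=1/(4+2t)$. By (14) and continuous dependence, for each fixed $t$,
$$\lim_{\varepsilon\downarrow0}\frac{r(t)}{\varepsilon}=(1+t/2)^{\delta/2}.$$
The right-hand side is unbounded in $t$, which is a contradiction. Finally, a regular candidate satisfies the bounds in (ii) with $\theta=1$, so no local ZBF is regular. □

## VI. Conclusion

We considered smooth systems with a compact, smoothly bounded safe set and a disturbance satisfying Assumption 1. In this class, an ISSf gain $O(s\log^p(1/s))$ guarantees a local ISSf-BF exactly when $p\le1$. The same exponent decides whether ISSf under smooth feedback guarantees local solvability of the HJI equation. It also decides whether an ISS system must have a regular local barrier function.

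We have not settled gains between these scales, such as $s\log(1/s)\log\log(1/s)$. Our counterexamples are smooth but not analytic, and we do not claim that dimension seven is minimal.

## Appendix I: Proof of Lemma 1

In Appendices I and II, $\phi_t$ is the flow of a compactly supported smooth vector field that agrees with $f$ near $\mathcal S$.

*Step 1: Triangular coordinates.* Let $\bar x(t)$ be a trajectory in $\Lambda$, and put $A(t)=\int_0^ta(\bar x(\tau))\,d\tau$. By (6), every solution of $\dot y=Df(\bar x)y$ satisfies
$$\frac d{dt}\big(\nabla r(\bar x)y\big)=\nabla(L_fr)(\bar x)\,y=a(\bar x)\,\nabla r(\bar x)y.\tag{18}$$
In particular, $D\phi_t$ preserves the tangent spaces of $\partial\mathcal S$ along $\Lambda$.

Let $\mathcal F$ be the set of pairs $(\bar x,Q)$ with $\bar x\in\Lambda$, where the first $n-1$ columns of $Q$ form an orthonormal basis of $T_{\bar x}\partial\mathcal S$ and the last column is $\nabla r^{\rm T}/|\nabla r|^2$. The set $\mathcal F$ is compact, and the last row of $Q^{-1}$ is $\nabla r(\bar x)$. Gram–Schmidt orthogonalization gives a unique factorization
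$$D\phi_t(\bar x(0))\,Q(0)=Q(t)\Psi(t),$$
where $(\bar x(t),Q(t))\in\mathcal F$ and $\Psi$ is upper triangular with positive diagonal.

This defines a continuous flow on $\mathcal F$. The upper triangular matrix $B=\dot\Psi\Psi^{-1}$ is a continuous function of $(\bar x(t),Q(t))$, and $\dot Q=Df(\bar x)Q-QB$. By (18), $B_{nn}=a$.

*Step 2: Choice of a trajectory.* Lift $\mu$ to a probability measure on $\mathcal F$, average it along the flow, and take a weak limit. The result is flow-invariant and projects to $\mu$, so the mean of $A(1)$ is nonnegative. Choose an ergodic component for the time-one map on which this mean is still nonnegative. By Birkhoff's theorem, at almost every point the limits
$$\lambda_i=\lim_{t\to\infty}\frac1t\int_0^tB_{ii}\,d\tau$$
exist, and $\lambda_n\ge0$.

Atkinson's theorem [18] states that the Birkhoff sums $S_k$ of an integrable real function of mean zero, over an ergodic invertible probability-preserving map, satisfy $\liminf_k|S_k|=0$ almost everywhere. Applying it when $\lambda_n=0$, we can fix a point at which the limits exist and $\limsup_{t\to\infty}A(t)\ge0$.

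There are then a constant $C_0$ and arbitrarily large times $T$ such that
$$A(T)\ge A(t)-C_0,\qquad\forall t\in[0,T].\tag{19}$$
Indeed, if $A$ is unbounded above on $[0,\infty)$, take times at which it attains its running maximum. Otherwise, take times with $A(T)\ge-1$. Below, $T\to\infty$ through such times.

*Step 3: A linear boundary value problem.* For a continuous $v:[0,T]\to\mathbb R^n$ and $d\in\mathbb R$, let $z=\mathcal G(v,d)$ solve $\dot z=Bz+v$ with $z_n(0)=d$ and, for $i<n$,
$$z_i(0)=0\ \text{ if }\lambda_i\le0,\qquad z_i(T)=0\ \text{ if }\lambda_i>0.$$
Since $B$ is triangular, the components are determined in the order $n,n-1,\dots,1$. Uniformly for $\tau,t\in[0,T]$,
$$\int_\tau^tB_{ii}=\lambda_i(t-\tau)+o(T).$$
In the supremum norm, solving for $z_n$ therefore costs a factor $e^{\lambda_nT+o(T)}$. Solving for each other component costs a factor $e^{o(T)}$. As $B$ is bounded,
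$$\|\mathcal G(v,d)\|\le G(\|v\|+|d|),\qquad1\le G\le e^{\lambda_nT+o(T)}.\tag{20}$$

*Step 4: A disturbed solution that starts in $\mathcal S$.* Let $\omega(t)=L_{g_1}r(\bar x(t))^{\rm T}$. There are $T_0,c_0>0$ with
$$\int_t^{t+T_0}|\omega|^2d\tau\ge c_0,\qquad\forall t.\tag{21}$$
Otherwise, there would be longer and longer intervals on which this integral tends to zero. The states at their midpoints would accumulate at a point of $\Lambda$ whose trajectory violates Assumption 1.

Fix $\delta>3\lambda_n$ and put $\varepsilon=e^{-\delta T}$. By (20), $G^3\varepsilon\to0$. Apply the disturbance $w=\varepsilon\omega$. The curve $x=\bar x+Qz$ solves (1) exactly when
$$\dot z=Bz+\varepsilon v+\mathcal N(t,z),$$
where $v=Q^{-1}g_1(\bar x)\omega$ and
$$Q\mathcal N=f(\bar x+Qz)-f(\bar x)-Df(\bar x)Qz+\varepsilon\big(g_1(\bar x+Qz)-g_1(\bar x)\big)\omega.$$
The function $v$ is bounded, and $v_n=|\omega|^2$. On a ball $|z|\le\varrho$ with $\varepsilon\le\varrho\le1$, the remainder $\mathcal N$ has size at most $C\varrho^2$ and Lipschitz constant at most $C\varrho$.

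Set
$$d=\frac12\int_0^{T_0}e^{-A}|\omega|^2dt>0,\qquad z^0=\varepsilon\,\mathcal G(v,-d).$$
Then $\|z^0\|\le C_4G\varepsilon$ for a constant $C_4\ge1$. Consider the map $z\mapsto z^0+\mathcal G(\mathcal N(\cdot,z),0)$ on the ball $\|z\|\le2C_4G\varepsilon$. Its values differ from $z^0$ by $O(G^3\varepsilon^2)=o(\varepsilon)$, and its Lipschitz constant is $O(G^2\varepsilon)=o(1)$. For large $T$, it is a contraction of this ball.

Its fixed point gives a solution of (1) for which, uniformly on $[0,T]$,
$$r(x(t))=z_n(t)+O(\|z\|^2)=z_n^0(t)+o(\varepsilon).$$
In particular, $r(x(0))=-d\varepsilon+o(\varepsilon)<0$, so $x(0)\in\mathcal S$.

*Step 5: The violation at time $T$.* By the choice of $d$,
$$z_n^0(T)\ge\frac\varepsilon2\zeta(T),\qquad\zeta(T)=\int_0^Te^{A(T)-A(t)}|\omega(t)|^2dt.$$
By (19) and (21), $\zeta(T)\ge e^{-C_0}c_0\lfloor T/T_0\rfloor$. Let $s=\varepsilon\max_{\partial\mathcal S}|L_{g_1}r|$, so that $\|w\|\le s$ and $\log(1/s)=\delta T+O(1)$. Since $r$ is Lipschitz near $\mathcal S$, for large $T$ we obtain
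$$\frac{\rho^*(s)}{s\log(1/s)}\ge\frac{c\,\zeta(T)}{\delta T},$$
with $c>0$ independent of $\delta$ and $T$.

If $\lambda_n>0$, then $\zeta(T)\ge2de^{A(T)}$ grows exponentially, and the conclusion follows. If $\lambda_n=0$, the limit superior in the lemma is at least $c\,e^{-C_0}c_0/(\delta T_0)$. This holds for every $\delta>0$, so the limit superior is infinite. □

## Appendix II: Proof of Lemma 2

There is $T>0$ such that $\int_0^Ta(\phi_tx)\,dt<0$ for every trajectory segment of length $T$ that lies in $\partial\mathcal S$. Otherwise, take segments in $\partial\mathcal S$ with lengths tending to infinity and nonnegative integrals. A weak limit $\mu$ of their normalized occupation measures is flow-invariant and has $\int a\,d\mu\ge0$. Its support is an invariant subset of $\partial\mathcal S$, hence a subset of $\Lambda$. This contradicts the hypothesis.

Define
$$I_1(x)=\int_0^Ta(\phi_tx)\,dt,\qquad I_2(x)=\int_0^Tr(\phi_tx)\,dt.$$
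On $\partial\mathcal S$ we have $I_2\le0$, with equality only if the segment stays in $\partial\mathcal S$. Thus $I_2<0$ on the compact set $\partial\mathcal S\cap\{I_1\ge0\}$. It follows that $I_1+k_0I_2<0$ on $\partial\mathcal S$ for a sufficiently large constant $k_0$. Put
$$\psi(x)=\frac1T\int_0^T(T-t)(a+k_0r)(\phi_tx)\,dt,\qquad h=-e^\psi r.$$
The function $h$ is a smooth regular candidate. Integration by parts gives
$$a+L_f\psi=(I_1+k_0I_2)/T-k_0r.$$
Hence $-C\le a+L_f\psi\le-c<0$ on a bounded open neighborhood $\mathcal U$ of $\partial\mathcal S$ on which (5) holds. On $\mathcal U$,
$$L_fh=(a+L_f\psi)h+e^\psi q\ge(a+L_f\psi)h.$$
So $L_fh\ge-ch$ where $h\le0$, and $L_fh\ge-Ch$ where $h\ge0$. On the compact set $\mathcal S\setminus\mathcal U$, the function $h$ is bounded away from zero, and the second inequality holds after increasing $C$. Finally, $L_{g_1}h$ is bounded on $\mathcal D=\mathcal S\cup\mathcal U$. This gives (2) in the required form. □

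## Appendix III: Proof of Lemma 3

We use three classical facts.

- Closed oriented hyperbolic surfaces can have an arbitrarily small positive Laplace eigenvalue [23, Ch. 8].
- On the unit tangent bundle of a closed hyperbolic surface, every horocycle orbit is dense [24].
- A smooth Laplace eigenfunction on the hyperbolic plane that is invariant under rotations about a point is determined by its eigenvalue and its value at that point [25, Introduction, §4].

The expansion in Step 2 is of the type established in [20], [21]. We derive the form we need by a differential equation argument in the manner of [19].

*Step 1: The flow.* Choose a closed oriented hyperbolic surface $X=\Gamma\backslash\mathbb H$ with an eigenvalue $\kappa(1-\kappa)$, where $0<\kappa<\min\{1/2,\,1-1/\nu\}$. Let $F$ be a corresponding real eigenfunction with $|F|\le1$. Lifted to the upper half-plane $\mathbb H=\{\tau+iv:v>0\}$, it satisfies
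$$v^2(F_{\tau\tau}+F_{vv})+\kappa(1-\kappa)F=0.\tag{22}$$
Define
$$M=\Gamma\backslash\mathrm{PSL}_2(\mathbb R),\qquad\varphi_t(\Gamma g)=\Gamma g\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad b(\Gamma g)=F(g(i)).$$
Then $b(\varphi_t\Gamma g)=F(g(t+i))$, and $b$ has mean zero for Haar measure. In a left-invariant frame, $D\varphi_t$ is the adjoint action of a unipotent matrix, which is quadratic in $t$. This proves (ii).

The manifold $M$ is the unit tangent bundle of $X$. Realize $X$ smoothly as a regular zero set $\{\Xi=0\}\subset\mathbb R^3$. Then $M$ is diffeomorphic to
$$\{(x,x')\in\mathbb R^6:\ \Xi(x)=0,\ \nabla\Xi(x)x'=0,\ |x'|^2=1\}.$$
The three defining functions have independent differentials, so the normal bundle is trivial. A tubular neighborhood is therefore diffeomorphic to $M\times\mathbb R^3$. Since $\mathbb R^6$ embeds as an open subset of $\mathbb S^6$, (i) follows.

*Step 2: Weighted horocycle averages.* Fix a smooth bump function $\theta\ge0$ with support in $(0,1)$ and maximum one, whose superlevel sets are intervals. For $0<v\le1$, let
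$$I(\Gamma g,v)=\int\theta(\tau)F(g(\tau+iv))\,d\tau.$$
The function $F\circ g$ also satisfies (22). Two integrations by parts give
$$I_{vv}+\kappa(1-\kappa)v^{-2}I=-Z,\qquad Z=\int\theta''(\tau)F(g(\tau+iv))\,d\tau,$$
and $Z$ is uniformly bounded. By variation of constants, $I=\beta_1v^\kappa+\beta_2v^{1-\kappa}$, where
$$\partial_v\beta_1=\frac{Zv^{1-\kappa}}{1-2\kappa},\qquad\partial_v\beta_2=-\frac{Zv^\kappa}{1-2\kappa}.$$
These derivatives are bounded, and $\beta_1,\beta_2$ are continuous on $M$ for each $v$. Since $\kappa<1/2$, there is a continuous function $\beta$ on $M$ with
$$v^{-\kappa}I(\cdot,v)\to\beta\quad\text{uniformly as }v\to0.\tag{23}$$

*Step 3: The limit takes both signs.* The function $I(\cdot,v)$ is a weighted integral of right translates of $b$. It has mean zero, and hence so does $\beta$.

Let $\mathcal K$ be the group of rotations about $i$, with its Haar probability measure. The function $(\operatorname{Im}z)^\kappa$ satisfies (22). The third classical fact therefore gives
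$$\int_{\mathcal K}F(gk(z))\,dk=\Phi(z)F(g(i)),\qquad\Phi(z)=\int_{\mathcal K}(\operatorname{Im}k(z))^\kappa dk.$$
For $0\le\tau\le1$ and $0<v\le1$, the point $z=\tau+iv$ is at hyperbolic distance at most $1+\log(1/v)$ from $i$. The same holds for $k(z)$, so $\operatorname{Im}k(z)\ge v/e$ and $\Phi(z)\ge(v/e)^\kappa$. Haar measure on $M$ and the function $b$ are both invariant under $g\mapsto gk$. Thus
$$\int_MI(\cdot,v)\,b=\int\theta(\tau)\Phi(\tau+iv)\,d\tau\int_Mb^2\ge cv^\kappa.$$
By (23), $\int_M\beta b>0$. So $\beta$ is not identically zero. Having mean zero, it takes both signs.

*Step 4: Rescaling.* Choose $c_2>0$ so that the open sets $\{\beta>2c_2\}$ and $\{\beta<-2c_2\}$ are nonempty. By density of orbits and compactness, there is $\tau_0$ such that every orbit segment of length $\tau_0$ meets both sets. Choose $v_0\le1$ so that the error in (23) is at most $c_2$ for $v\le v_0$.

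Given $\xi=\Gamma g$ and $v\le v_0$, define $g'(z)=g(z/v)$ and $\xi'=\Gamma g'$. The substitution $t=(\tau+\tau')/v$ gives, for every real $\tau'$,
$$I(\varphi_{\tau'}\xi',v)=v\int\theta(vt-\tau')\,b(\varphi_t\xi)\,dt.$$
Pick $\tau_-\in[0,\tau_0]$ and $\tau_+\in[\tau_0+1,2\tau_0+1]$ with $\pm\beta(\varphi_{\tau_\pm}\xi')>2c_2$. Then
$$\pm\int\theta(vt-\tau_\pm)\,b(\varphi_t\xi)\,dt\ge c_2v^{\kappa-1}.$$
The function $\theta=\int_0^1\mathbf 1_{\{\theta>s\}}\,ds$ is an average of indicators of intervals. Hence there are intervals $J_\pm\subset[\tau_\pm/v,(\tau_\pm+1)/v]$ with
$$\pm\int_{J_\pm}b(\varphi_t\xi)\,dt\ge c_2v^{\kappa-1}.$$
The interval $J_-$ precedes $J_+$.

Now take $v=\min\{v_0,(c_2/L)^{1/(1-\kappa)}\}$, so that $c_2v^{\kappa-1}\ge L$. Let $t_1$ be the left endpoint of $J_-$ and $t_3$ the right endpoint of $J_+$. Let $t_2$ minimize $t\mapsto\int_0^tb(\varphi_\tau\xi)\,d\tau$ on $[t_1,t_3]$. Both inequalities in (iii) then hold. Since $1/(1-\kappa)\le\nu$, we also have $t_3\le(2\tau_0+2)/v\le CL^\nu$. □
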